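\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,booktabs,amsmath,amsthm,amssymb,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}

\title{A One-Square Convergence Proof for\\ Collaborative Learning in Fixed Topology Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consensus-based distributed SGD (CDSGD) lets agents on a fixed graph train a model without a parameter server. Its main guarantee, due to Jiang, Balu, Hegde and Sarkar, is that a strongly convex Lyapunov function converges linearly to a neighborhood of its minimum. We prove this by adding the definitions of smoothness and strong convexity and completing one square. The proof needs no preliminary lemma and no Polyak--\L{}ojasiewicz inequality. It covers the original noise model, the whole original range of step sizes, and every strong convexity constant of the Lyapunov function, and it contains the nonconvex theorem as a special case. The original statement also substitutes an expression involving the spectral gap for that constant. Two examples show that the resulting bound is false once the hypotheses are made consistent, and we supply the additional term that makes it true.
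\end{abstract}

\section{Introduction}

This paper concerns the convergence analysis of stochastic gradient descent (SGD) when the data are divided among agents who communicate only with their neighbors. In the CDSGD algorithm of Jiang, Balu, Hegde and Sarkar~\cite{jiang}, each agent averages its neighbors' parameters and takes a local stochastic gradient step. The main theorem of that work~\cite[Theorem~1]{jiang} bounds the expected optimality gap of a Lyapunov function $V$ for strongly convex losses and a fixed step size, and it allows biased gradients. Its proof passes through two descent lemmas and the Polyak--\L{}ojasiewicz (PL) inequality.

\begin{table}[ht]
\centering
\caption{Comparison of fixed step size proofs for function values}\label{tab}
\begin{tabular}{lccc}
\toprule
Proof & General noise & Preliminary lemmas & PL inequality\\
\midrule
Bottou et al.~\cite[Theorem~4.6]{bottou} & Yes & 2 & Used\\
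Karimi et al.~\cite[Theorem~4]{karimi} & No & 0 & Used\\
Jiang et al.~\cite[Theorem~1]{jiang} & Yes & 2 & Used\\
This paper, Theorem~\ref{thm:sc} & Yes & 0 & Not used\\
\bottomrule
\end{tabular}

\smallskip
{\small General noise: both the bias and the variance may grow with the gradient (Assumption~\ref{as:noise}).}
\end{table}

\textbf{Contribution}: We reduce the proof to one display, Eq.~\eqref{eq:square}, which has two inequalities and ends in a square. Discarding the square gives the strongly convex theorem. Keeping it, with the curvature parameter set to zero, gives the nonconvex theorem~\cite[Theorem~2]{jiang}. The earlier proofs in Table~\ref{tab} are already short, and our square is the one that underlies the PL inequality. The saving lies in removing the intermediate statements and the auxiliary minimization by which that inequality is usually derived.

The statement being proved needs one qualification. The bound in~\cite{jiang} is written in terms of a strong convexity constant of $V$, and we prove it for every such constant. However, the value assigned to this constant in~\cite{jiang} includes a spectral gap term and is in general too large. With that value, the theorem holds only because two of its hypotheses contradict each other (Remark~\ref{rem:printed}), and it is false when either is restricted to a region containing the iterates (Section~\ref{sec:examples}). We therefore do not claim that version. Proposition~\ref{prop:gap} retains the spectral gap constants and adds the missing term.

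\textbf{Related work}: The deterministic iteration goes back to Nedi\'c and Ozdaglar~\cite{nedic}. Its interpretation as gradient descent on a penalized objective appears in Yuan, Ling and Yin~\cite{yuan}. The closest earlier argument is that of Bottou, Curtis and Nocedal~\cite{bottou}, whose noise model and centralized proof are applied to this objective in~\cite{jiang}. The shortest related proof we know is by Karimi, Nutini and Schmidt~\cite{karimi}, following Polyak~\cite{polyak}; it treats unbiased gradients with bounded second moment. We borrow the idea of writing a proof as a weighted sum of defining inequalities, with a square left over, from work on performance estimation~\cite{deklerk,taylor}. Recent contraction~\cite{larsson} and Markov chain~\cite{versini} analyses control the iterates themselves, whereas the quantity here is $V$. A contraction factor free of the spectral gap is familiar in the deterministic setting, for example from~\cite[Appendix~B]{reisizadeh}. The spectral gap constant of~\cite{jiang} reappears in~\cite{jiang2}, and we know of no earlier counterexample to the resulting bound.

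Section~\ref{sec:form} lists the assumptions, and Section~\ref{sec:alg} recalls the algorithm and its Lyapunov function. The results are stated in Section~\ref{sec:main} and tested on two examples in Section~\ref{sec:examples}. Section~\ref{sec:concl} concludes. The proofs are in the supplementary Section~\ref{sec:supp}.

\section{Formulation}\label{sec:form}

There are $N\ge2$ agents on a connected undirected graph. Agent $j$ holds a differentiable loss $f_j:\R^d\to\R$ and a parameter $x^j$, and the common goal is to minimize $\sum_j f_j(x)$. We write
\[
\x=(x^1,\dots,x^N)^T,\qquad \mathcal F(\x)=\sum_{j=1}^N f_j(x^j).
\]
Normalizing factors are absorbed into the $f_j$, so $\mathcal F$ is the function denoted $\frac Nn\one^T\mathbf F$ in~\cite{jiang}. As in that paper, the notation is for $d=1$. For general $d$, replace each $N\times N$ matrix by its Kronecker product with $I_d$.

\begin{defn}\label{def}
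For differentiable $f$, let $D_f(x,h)=f(x+h)-f(x)-\nabla f(x)^Th$. We call $f$ \emph{$\gamma$-smooth} if $D_f(x,h)\le\frac\gamma2\|h\|^2$ for all $x,h$, and \emph{$H$-strongly convex}, with $H>0$, if $D_f(x,h)\ge\frac H2\|h\|^2$ for all $x,h$.
\end{defn}

\begin{assumption}\label{as:f}
For every $j$, the loss $f_j$ is $\gamma_j$-smooth and tends to infinity as $\|x\|\to\infty$.
\end{assumption}

Put $\gamma_m=\max_j\gamma_j$. When each $f_j$ is $H_j$-strongly convex, put $H_m=\min_jH_j$. The losses are also required to be globally Lipschitz in~\cite{jiang}; we omit this requirement.

\begin{assumption}\label{as:pi}
The interaction matrix $\Pi=(\pi_{jl})$ is symmetric, vanishes on pairs of distinct nonadjacent agents, and satisfies $\Pi\one=\one$. Its eigenvalues are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N>0$.
\end{assumption}

\section{The Algorithm}\label{sec:alg}

\subsection{Consensus Distributed SGD}

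Fix a step size $\alpha>0$ and a deterministic starting point $\x_1$. With $g_j$ a stochastic estimate of $\nabla f_j$, agent $j$ performs the update
\[
x^j_{k+1}=\sum_l\pi_{jl}x^l_k-\alpha g_j(x^j_k).
\]
In stacked form, $\x_{k+1}=\Pi\x_k-\alpha\mathbf g(\x_k)$.

\subsection{Tools for convergence analysis}

Following~\cite{yuan,jiang}, define
\[
V(\x)=\mathcal F(\x)+\frac1{2\alpha}\x^T(I-\Pi)\x,\qquad
\uu_k=\nabla V(\x_k),\qquad
\s_k=\mathbf g(\x_k)+\frac1\alpha(I-\Pi)\x_k .
\]
The vector $\s_k$ is the stochastic Lyapunov gradient $\nabla\mathcal J^i(\x_k)$ of~\cite{jiang}, and the update reads $\x_{k+1}=\x_k-\alpha\s_k$. Being continuous and coercive, $V$ attains its minimum $V^*$ at some $\x^*$. Expanding the quadratic term gives
\begin{equation}\label{eq:DV}
D_V(\x,\h)=\sum_jD_{f_j}(x^j,h^j)+\frac1{2\alpha}\h^T(I-\Pi)\h .
\end{equation}
The eigenvalues of $I-\Pi$ lie in $[0,1-\lambda_N]$. Hence $V$ is $\hat\gamma$-smooth with
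\[
\hat\gamma=\gamma_m+\alpha^{-1}(1-\lambda_N),
\]
and it is $H_m$-strongly convex when the losses are strongly convex.

The noise model is that of~\cite{bottou,jiang}. Let $\E_k$ denote expectation given $\x_1,\dots,\x_k$.

\begin{assumption}\label{as:noise}
For some constants $\zeta_2\ge\zeta_1>0$ and $Q,Q_V\ge0$, almost surely for every $k$,
\[
\uu_k^T\E_k\s_k\ge\zeta_1\|\uu_k\|^2,\qquad
\|\E_k\s_k\|\le\zeta_2\|\uu_k\|,\qquad
\E_k\|\s_k\|^2-\|\E_k\s_k\|^2\le Q+Q_V\|\uu_k\|^2 .
\]
\end{assumption}

The last two conditions give $\E_k\|\s_k\|^2\le Q+Q_m\|\uu_k\|^2$, where $Q_m=Q_V+\zeta_2^2\ge\zeta_1^2$. We use the same step sizes as~\cite{jiang}:
\begin{equation}\label{eq:step}
0<\alpha\le\frac{\zeta_1-(1-\lambda_N)Q_m}{\gamma_mQ_m},
\qquad\text{that is,}\qquad \alpha\hat\gamma Q_m\le\zeta_1 .
\end{equation}

\section{Main Results}\label{sec:main}

We begin with the main theorem.

\begin{thm}[Fixed step size, strongly convex case]\label{thm:sc}
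Suppose that Assumptions~\ref{as:f}--\ref{as:noise} and Eq.~\eqref{eq:step} hold. Let $H$ be any strong convexity constant of $V$; for strongly convex losses, $H=H_m$ is always allowed. Then for all $k\ge1$,
\begin{equation}\label{eq:main}
\E[V(\x_k)-V^*]\le(1-\alpha H\zeta_1)^{k-1}\bigl(V(\x_1)-V^*\bigr)
+\frac{\alpha^2\hat\gamma Q}{2}\sum_{l=0}^{k-2}(1-\alpha H\zeta_1)^l .
\end{equation}
\end{thm}

This is the inequality of~\cite[Theorem~1]{jiang}, except that the sum there has one more nonnegative term.

\begin{rem}[The printed constant]\label{rem:printed}
The two lines of the display in~\cite[Theorem~1]{jiang} use, in place of $H$, the two different values
\begin{equation}\label{eq:printed}
H_m+\frac{1-\lambda_2}{2\alpha}\qquad\text{and}\qquad H_m+\frac{1-\lambda_2}{\alpha}.
\end{equation}
They arise from taking the least eigenvalue of $I-\Pi$ to be $1-\lambda_2$, whereas it is $0$. Since $V(t\one)=\sum_jf_j(t)$, no strong convexity constant of $V$ exceeds $\gamma_m$. If the losses are identical, as a footnote in~\cite{jiang} assumes, then $V$ has exactly the same strong convexity constants as the common loss.

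Read literally, the printed theorem is vacuously true, because a strongly convex loss grows at least quadratically and a globally Lipschitz loss grows at most linearly. Theorem~\ref{thm:sc} makes no use of this contradiction.
\end{rem}

The same calculation covers losses that are not convex.

\begin{thm}[Fixed step size, nonconvex case]\label{thm:nc}
Suppose that Assumptions~\ref{as:f}--\ref{as:noise} and Eq.~\eqref{eq:step} hold. Let $V_{\inf}$ be a constant lower bound for $V$ along the iterates, such as $V^*$. Then for all $m\ge1$,
\[
\E\sum_{k=1}^m\|\nabla V(\x_k)\|^2\le\frac{\hat\gamma m\alpha Q}{\zeta_1}+\frac{2(V(\x_1)-V_{\inf})}{\zeta_1\alpha}.
\]
\end{thm}

The last result is not needed for either theorem. It shows that both values in Eq.~\eqref{eq:printed} can be used if one accounts for the gradient in the consensus direction,
\[
G_k=\frac1N\,\E\Bigl\|\sum_j\nabla f_j(x_k^j)\Bigr\|^2 .
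\]

\begin{proposition}[Fixed step size, spectral gap form]\label{prop:gap}
Suppose that Assumptions~\ref{as:f}--\ref{as:noise} and Eq.~\eqref{eq:step} hold, and that the losses are strongly convex.

(a) For every $H\in[H_m,\,H_m+(1-\lambda_2)/\alpha]$, Eq.~\eqref{eq:main} holds after adding to its right side
\[
\frac{\alpha\zeta_1}{2}\Bigl(\frac H{H_m}-1\Bigr)\sum_{l=0}^{k-2}(1-\alpha H\zeta_1)^l\,G_{k-1-l}.
\]

(b) If the gradients are unbiased, with $\E_k\s_k=\uu_k$ and $\zeta_1=\zeta_2=1$, then
\[
\limsup_{k\to\infty}\E[V(\x_k)-V^*]\le\frac{\alpha Q}{2}
\left(\frac{\alpha\gamma_m+1-\lambda_N}{\alpha H_m+1-\lambda_2}+\frac{\gamma_m^2}{H_m^2}\right).
\]
\end{proposition}

The first summand in (b) is the limiting radius asserted in~\cite{jiang}. Thus the conclusion drawn there, that the neighborhood has size $\mathcal O(\alpha)$, is correct for unbiased gradients.

\section{Worked Examples}\label{sec:examples}

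We show that the values in Eq.~\eqref{eq:printed} fail separately in each term of the bound. Both examples use $f_j(x)=x^2/2$, so that $H_m=\gamma_m=1$, $\x^*=0$ and $V^*=0$.

All coordinates of the iterates stay in $[-2,2]$, where this loss is Lipschitz. Alternatively, one may replace the loss by $2|x|-2$ outside that interval. It is then globally Lipschitz, smooth and coercive, it is strongly convex on $[-2,2]$, and the calculations are unchanged. The examples therefore apply whichever of the two conflicting hypotheses is made local.

\subsection{Effect of network topology on the rate}

Take any $\Pi$ satisfying Assumption~\ref{as:pi}, exact gradients, and $\x_1=\one$. Here $\zeta_1=Q_m=1$ and $Q=0$, and Eq.~\eqref{eq:step} says $\alpha\le\lambda_N$. The iterates are $\x_k=(1-\alpha)^{k-1}\one$, so
\[
V(\x_2)=(1-\alpha)^2\,V(\x_1).
\]
Consequently Eq.~\eqref{eq:main} can hold at $k=2$ only if $H\le2-\alpha$. On no graph can the constant $H_m$ be improved by more than a factor of two for all losses. Both values in Eq.~\eqref{eq:printed} fail when $\alpha\le\min\{\lambda_N,(1-\lambda_2)/2\}$. For instance, let
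\begin{equation}\label{eq:two}
\Pi=\frac18\begin{pmatrix}5&3\\3&5\end{pmatrix},\qquad\lambda_2=\lambda_N=\frac14,
\end{equation}
and $\alpha=1/8$. Then $V(\x_2)=49/64$. Theorem~\ref{thm:sc} gives the upper bound $7/8$, while the two printed bounds are $1/2$ and $1/8$.

\subsection{Effect of step size on the limiting error}

Keep the matrix in Eq.~\eqref{eq:two}. Let $\alpha\le1/20$, and set $r=\alpha\hat\gamma=\alpha+3/4\in(3/4,4/5]$. With $b=1/40$ and independent uniform signs $\xi_k$, use at step $k$ the estimates
\[
g_1(x)=x-b+2\xi_k,\qquad g_2(x)=x-b .
\]
Write $\x_k=a_k\one+\hat\gamma^{-1}z_k\w$, where $\w=(1,-1)^T$, and start from $a_1=b$, $z_1=1$. Then $\uu_k=a_k\one+z_k\w$ and $\s_k=\uu_k-b\one+\xi_k(\one+\w)$, so
\[
a_{k+1}=(1-\alpha)a_k+\alpha(b-\xi_k),\qquad z_{k+1}=(1-r)z_k-r\xi_k .
\]
By induction, $\E a_k=b$, $|a_k-b|\le1$ and $1/2\le2r-1\le|z_k|\le1$. It follows that
\[
\|\E_k\s_k-\uu_k\|=\sqrt2\,b\le\|\uu_k\|/20 .
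\]
Thus Assumption~\ref{as:noise} holds with $\zeta_1=19/20$, $\zeta_2=21/20$, $Q=4$ and $Q_V=0$. Eq.~\eqref{eq:step} holds because $rQ_m\le0.882<\zeta_1$. For every $k$ and every such $\alpha$,
\[
\E[V(\x_k)-V^*]\ge\E a_k^2\ge b^2=1/1600 .
\]
The right side of Eq.~\eqref{eq:main}, with or without the extra term of the sum, tends to $rQ/(2H\zeta_1)\le2/H$ as $k\to\infty$. For either value in Eq.~\eqref{eq:printed} this is at most $16\alpha/3$, which is below $1/1600$ when $\alpha\le10^{-4}$. For $H=H_m$ it is at most $2$. Under Assumption~\ref{as:noise} alone, the limiting error therefore need not vanish with $\alpha$, and Theorem~\ref{thm:sc} has the correct order in $\alpha$.

\section{Conclusion and Future Work}\label{sec:concl}

Both fixed step size theorems for CDSGD follow from one completed square. Averaging does not act along the consensus direction, so the spectral gap cannot be added to the strong convexity constant without a compensating term. We have not treated diminishing step sizes, for which $V$ changes with $k$, or the momentum variants. We have also not optimized the factor $\gamma_m^2/H_m^2$ in Proposition~\ref{prop:gap}.

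\section{Supplementary Materials}\label{sec:supp}

Throughout, $\e_k=\x_k-\x^*$, $\theta=\alpha H\zeta_1$ and $c=\alpha^2\hat\gamma Q/2$.

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
Apply Definition~\ref{def} to $V$ at $\x_k$, using smoothness toward $\x_{k+1}$ and strong convexity toward $\x^*$. Then use Assumption~\ref{as:noise} and $\alpha\hat\gamma Q_m\le\zeta_1$:
\begin{equation}\label{eq:square}
\begin{aligned}
&\E_k[V(\x_{k+1})-V(\x_k)]+\theta\bigl(V(\x_k)-V^*\bigr)\\
&\qquad\le-\alpha\uu_k^T\E_k\s_k+\tfrac{\alpha^2\hat\gamma}{2}\E_k\|\s_k\|^2
+\theta\bigl(\uu_k^T\e_k-\tfrac H2\|\e_k\|^2\bigr)\\
&\qquad\le c-\tfrac{\alpha\zeta_1}{2}\|\uu_k\|^2+\theta\bigl(\uu_k^T\e_k-\tfrac H2\|\e_k\|^2\bigr)
\;=\;c-\tfrac{\alpha\zeta_1}{2}\|\uu_k-H\e_k\|^2 .
\end{aligned}
\end{equation}
Hence $\E[V(\x_{k+1})-V^*]\le(1-\theta)\E[V(\x_k)-V^*]+c$. Definition~\ref{def} forces $H\le\hat\gamma$, so $\theta\le\zeta_1^2/Q_m\le1$, and iterating gives Eq.~\eqref{eq:main}.
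\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nc}]
For $H=0$ the strong convexity inequality has weight $\theta=0$. Thus Eq.~\eqref{eq:square} holds without convexity and reads
\begin{equation}\label{eq:zero}
\E_k[V(\x_{k+1})-V(\x_k)]\le c-\tfrac{\alpha\zeta_1}{2}\|\uu_k\|^2 .
\end{equation}
Take expectations, sum over $k\le m$, and use $V(\x_{m+1})\ge V_{\inf}$.
\end{proof}

\subsection{Proof of the spectral gap form}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
(a) Let $J=\one\one^T/N$, the orthogonal projection onto the consensus direction. Since $I-\Pi\succeq(1-\lambda_2)(I-J)$, Eq.~\eqref{eq:DV} gives
\[
V(\x_k)-V^*\le\uu_k^T\e_k-\frac{H_m}2\|J\e_k\|^2-\frac H2\|(I-J)\e_k\|^2
\le\frac{\|J\uu_k\|^2}{2H_m}+\frac{\|\uu_k\|^2-\|J\uu_k\|^2}{2H}.
\]
The second step completes a square in each of the two orthogonal subspaces. Multiply by $\theta$ and add Eq.~\eqref{eq:zero}. Because $J(I-\Pi)=0$, we have $J\nabla V=J\nabla\mathcal F$ and $\E\|J\uu_k\|^2=G_k$. Therefore
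\begin{equation}\label{eq:gaprec}
\E[V(\x_{k+1})-V^*]\le(1-\theta)\E[V(\x_k)-V^*]+c+\frac{\alpha\zeta_1}2\Bigl(\frac H{H_m}-1\Bigr)G_k .
\end{equation}
As $H_m\le\gamma_m$ and $\lambda_2\ge\lambda_N$, we again have $H\le\hat\gamma$ and $\theta\le1$. Iterating proves (a).

(b) We use the standard mean-square distance estimate for SGD. Smoothness gives $V^*\le V(\x_k-\uu_k/\hat\gamma)\le V(\x_k)-\|\uu_k\|^2/(2\hat\gamma)$. Together with $\alpha\hat\gamma Q_m\le1$ and strong convexity, this yields
\[
\alpha^2Q_m\|\uu_k\|^2\le2\alpha\bigl(V(\x_k)-V^*\bigr)\le2\alpha\uu_k^T\e_k-\alpha H_m\|\e_k\|^2 .
\]
By unbiasedness,
\[
\E_k\|\e_{k+1}\|^2\le\|\e_k\|^2-2\alpha\uu_k^T\e_k+\alpha^2\bigl(Q+Q_m\|\uu_k\|^2\bigr)
\le(1-\alpha H_m)\|\e_k\|^2+\alpha^2Q .
\]
Since $0<\alpha H_m\le1$, it follows that $\limsup_k\E\|\e_k\|^2\le\alpha Q/H_m$.

A convex $\gamma_m$-smooth function has a $\gamma_m$-Lipschitz gradient~\cite[Theorem~2.1.5]{nesterov}. Also $J\nabla\mathcal F(\x^*)=J\nabla V(\x^*)=0$. Hence
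\[
\|J\uu_k\|=\bigl\|J\bigl(\nabla\mathcal F(\x_k)-\nabla\mathcal F(\x^*)\bigr)\bigr\|\le\gamma_m\|\e_k\|,
\]
and $\limsup_kG_k\le\alpha Q\gamma_m^2/H_m$. Now Eq.~\eqref{eq:gaprec} implies
\[
\limsup_{k\to\infty}\E[V(\x_k)-V^*]\le\frac c\theta+\frac{\limsup_kG_k}{2H_m}
\le\frac{\alpha Q}2\Bigl(\frac{\hat\gamma}H+\frac{\gamma_m^2}{H_m^2}\Bigr).
\]
Taking $H=H_m+(1-\lambda_2)/\alpha$ proves (b).
\end{proof}

\end{document}
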